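# Sharp Limits of Fast Rates for Meta Learning with Smooth Per-Episode Polyak-Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Liu and Lu derive a deformed transfer error bound of order $\ln n/n$ for meta learning from $n$ episodes. Their argument deduces a Bernstein condition from the Polyak-Łojasiewicz (PL) condition on each episode loss. We determine what this per-episode assumption can deliver. We consider independent episodes and a meta parameter in the unit ball of $\mathbb R^d$. The episode losses are uniformly bounded on that ball, and are 1-smooth and PL on all of $\mathbb R^d$ with condition number $\kappa$. Put $\varepsilon=1-1/\kappa$.

Firstly, the Bernstein condition holds only up to an additive defect, whose worst-case order is $\varepsilon^2$ for convex losses and $\sqrt\varepsilon$ for non-convex losses. Secondly, up to universal constants, the minimax excess transfer error equals

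$$\min\Big\{\frac dn+\varepsilon\sqrt{\frac dn},\ \frac1{\sqrt n}\Big\}\quad\text{(convex)},\qquad \min\Big\{\frac dn+\varepsilon^{1/4}\sqrt{\frac dn},\ \frac1{\sqrt n}+\sqrt\varepsilon\Big\}\quad\text{(non-convex, } d\ge2).$$

Thus every fixed $\kappa>1$ rules out a fast minimax rate. For non-convex losses and $d>16n$, an error of order $\varepsilon$ remains even when one parameter minimizes all episode losses. Finally, in the non-convex case, episode-level stochastic gradient descent can stall at excess error of order $\sqrt\varepsilon\ln(e/\varepsilon)$, and this order is tight.

## 1 Introduction

Meta learning uses past tasks to select a parameter, such as an initialization or a feature extractor, that is shared by future tasks. Under the support/query (S/Q) training strategy, each task supplies one episode, and the query loss of that episode is a function of the shared parameter. The learner sees $n$ such functions and aims at a small expected loss on a new episode, called the transfer error.

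For stable meta learning algorithms, Chen et al. [5] proved a generalization bound of $O(1/\sqrt n)$. Guan, Liu and Lu [9] sought a faster rate by assuming that the loss of every single episode satisfies the Polyak-Łojasiewicz (PL) condition. This is attractive in few-shot learning, where an episode imposes few constraints on a large model. They state that it implies a generalized Bernstein condition [9, Proposition D.1]. They then obtain a deformed bound, which is $O(\ln n/n)$ when the stability parameter is $O(1/n)$ and the training error vanishes [9, Theorem 6].

Two improvements suggest themselves. A Bernstein condition normally yields a fast rate for the *excess* error, even if the optimal error is large. Does the per-episode PL condition do so? And when the optimal error is zero, does it guarantee that some algorithm attains the fast rate?

In this work, we answer both questions for independent episodes, a parameter in the unit ball, and losses that are bounded on the ball and globally smooth and PL. The answers depend on the condition number $\kappa$ through $\varepsilon=1-1/\kappa$. The reason is geometric: the square root of such a loss is within $O(\sqrt\varepsilon\,r)$ of a convex function on every ball of radius $r$. Conversely, every closed set that is nearly convex at this accuracy on all scales is the solution set of a smooth PL function. The first fact gives our non-convex upper bounds, and the second gives the matching examples.

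We make four contributions. **(1)** We show that the per-episode PL condition gives no uniform Bernstein constant when $\kappa>1$, and we find the optimal corrected inequality. **(2)** We determine the minimax excess transfer error in $(n,d,\kappa)$ with no logarithmic gap, for convex losses and for non-convex losses with $d\ge2$. **(3)** For non-convex losses in dimension $d>16n$, we show that the minimax error stops improving after about $1/\varepsilon$ episodes, at every level of the optimal error. **(4)** We find the worst-case error floor of episode-level stochastic gradient descent (SGD), which exceeds the optimal dimension-free floor by a factor $\ln(e/\varepsilon)$.

## 2 Related Work

**Fast Rates under Curvature.** Existing results fall into two groups. **(1)** The first imposes curvature on an *average* of losses. Klochkov and Zhivotovskiy [12] prove fast excess risk bounds for stable algorithms under a Bernstein condition, and [4, 15] study PL conditions on the empirical or population risk. The sharpest bounds of this kind that we know are due to Nguyen-Cung and Nguyen [17]. They remove the factor $\ln n$ from [12] and also cover empirical quadratic growth and empirical PL conditions. Averaging does not preserve the PL condition, so these results do not cover the assumption of [9]. **(2)** The second group imposes structure on *each* loss. Smooth exp-concave losses admit the rate $d/n$ [13], with matching lower bounds for least squares [18]. Smooth convex losses admit dimension-free rates that improve with the optimal error [19]. The endpoint $\kappa=1$ of our minimax results is essentially contained in this group. Our contribution is the whole range $\kappa>1$, where exp-concavity can fail.

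**Geometry of PL Functions.** The links between the PL condition, quadratic growth and squared distance functions are discussed in [11, 8]. Proposition 1 is a quantitative form of the large-ball argument from the theory of Chebyshev sets [20]. Related notions of nearly convex sets appear in [16], and [1] relates convexity defects to gradients of distance functions. The smoothing in Proposition 2 is the lower compensated convex transform of a squared distance [21], a relative of Lasry-Lions regularization [14]. Its smoothness is known, and what we need in addition is its PL constant. Our statistical proofs also use Gibbs estimators [3], the simulated annealing bound for convex functions [10, 6], and Feldman's device of attaching random convex penalties to exponentially many separated directions [7].

## 3 Problem Formulation

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The norm is Euclidean, $d_C$ is the distance to a set $C$, and $\mathcal W$ is the closed unit ball of $\mathbb R^d$.

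**Meta Learning.** A meta parameter $w\in\mathcal W$ is adapted on the support set of an episode $S$ and evaluated on its query set. We denote the resulting loss by $f_S(w)$; it is $\hat R(w,S)$ in [9]. As in that work, all assumptions concern $f_S$. We therefore identify an environment with the law $P$ of the random function $f=f_S$, and define

$$er(w)=\mathbb E_{f\sim P}f(w),\qquad er^*=er(w^*)=\min_{w\in\mathcal W}er(w).$$

To avoid measurability issues, $P$ has finite support of arbitrary size. Every such $P$ occurs in the S/Q model: let the sample points index the losses, let each task be a point mass, and let the inner-task algorithm return $w$.

**Loss Functions.** We scale the smoothness constant to one. We also subtract from each loss its minimum, which does not change excess errors.

**Definition 1** *For $\kappa\ge1$, the class $\mathcal F_\kappa$ consists of the functions $f:\mathbb R^d\to[0,\infty)$ with 1-Lipschitz gradient such that $\inf f=0$, $f(0)\le9/2$, and*

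$$2f(w)\le\kappa\|\nabla f(w)\|^2\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$

*Throughout, $\varepsilon=1-1/\kappa\in[0,1)$. Note that $1+\varepsilon\le\kappa$.*

Smoothness and nonnegativity give $\|\nabla f\|^2\le2f$. Hence $\rho=\sqrt{2f}$ is 1-Lipschitz, and

$$1-\varepsilon\le\kappa^{-1/2}\le\|\nabla\rho(w)\|\le1\qquad\text{whenever }\rho(w)>0.\tag{2}$$

On $\mathcal W$ we have $\rho\le4$, $f\le8$ and $\|\nabla f\|\le4$. These losses meet the boundedness, Lipschitz, smoothness and PL assumptions of [9, Theorem 6], so our lower bounds apply to that setting. Our upper bounds use (1) on all of $\mathbb R^d$, whereas [9] imposes it on $\mathcal W$.

Small $\varepsilon$ is a natural regime for episodes with few queries. For a loss $\frac12\|Xw-y\|^2$ with $X$ of full row rank and operator norm one, $\kappa$ is the condition number of $XX^\top$. It is close to one when the rows are nearly orthonormal.

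**Minimax Excess Transfer Error.** A meta learner $\mathbf A$ sees $n$ independent losses $\mathbf S=(f_1,\dots,f_n)\sim P^n$ in full and returns a point of $\mathcal W$. It may be randomized, and its running time is unrestricted.

**Definition 2** *Define*

$$\mathcal E(n,d,\kappa)=\inf_{\mathbf A}\ \sup_{P\text{ on }\mathcal F_\kappa}\ \big[\mathbb E\,er(\mathbf A(\mathbf S))-er^*\big].$$

*Define $\mathcal E_{\rm cvx}(n,d,\kappa)$ by restricting to convex losses, and $\mathcal E_L(n,d,\kappa)$ by restricting to environments with $er^*\le L$.*

## 4 Geometry of PL Losses and the Bernstein Condition

### 4.1 Near Convexity and Its Converse

**Proposition 1** *Let $f\in\mathcal F_\kappa$ and $\rho=\sqrt{2f}$. For every ball $B\subset\mathbb R^d$ of radius $r$, there is a nonnegative convex 1-Lipschitz function $\bar\rho$ on $\mathbb R^d$ such that*

$$\bar\rho\le\rho\le\bar\rho+3\sqrt\varepsilon\,r\qquad\text{on }B.$$

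We call $\bar f=\bar\rho^2/2$ the *convex surrogate* of $f$ on $B$. For the converse, call a nonempty closed set $C$ *$\omega$-midconvex* if

$$d_C\Big(\frac{c+c'}2\Big)\le\omega\,\frac{\|c-c'\|}2\qquad\text{for all }c,c'\in C.$$

For a probability measure $\nu$ on $C$ with finite second moment, let $m_\nu$ be its mean and $V_\nu=\mathbb E_{c\sim\nu}\|c-m_\nu\|^2$.

**Proposition 2** *Let $C$ be $\omega$-midconvex with $\omega\le1/4$. Put $\kappa_0=1+32\omega^2$ and*

$$f_C(w)=\min_\nu\Big\{\tfrac12\|w-m_\nu\|^2+\tfrac14V_\nu\Big\}.$$

*(1) The function $f_C$ is 1-smooth, vanishes exactly on $C$, and satisfies $2f_C\le\kappa_0\|\nabla f_C\|^2$.*

*(2) We have $d_C^2/(2\kappa_0)\le f_C\le d_C^2/2$.*

*(3) If $c$ is a nearest point of $C$ to $2w-c$, then $f_C(w)=\frac12\|w-c\|^2$ and $\nabla f_C(w)=w-c$.*

### 4.2 The Optimal Bernstein Inequality

Let $Q(w)=\mathbb E_{f\sim P}(f(w)-f(w^*))^2$. When $w^*$ is unique, the Bernstein condition with constant $B$ reads $Q(w)\le B\,(er(w)-er^*)$.

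**Theorem 1** *Let $P$ be an environment on $\mathcal F_\kappa$, let $w^*$ be any minimizer, and let $w\in\mathcal W$.*

*(1) We have $Q(w)\le64\big(er(w)-er^*+12\sqrt\varepsilon\,\|w-w^*\|\big)$.*

*(2) If the losses are convex, then $Q(w)\le64\big(er(w)-er^*+8\varepsilon^2\big)$.*

*(3) Both defects have optimal order. For every $\kappa>1$ and $\xi>0$, there are an environment on $\mathcal F_\kappa$ with $d=2$ and a unique minimizer, and a point $w$, such that $er(w)-er^*\le\xi$ and $Q(w)\gtrsim\sqrt\varepsilon$. The same holds for convex losses and $d=1$, with $Q(w)\ge\varepsilon^2$.*

**Remark 1** *Part (3) contradicts [9, Proposition D.1], which asserts a Bernstein constant depending only on the Lipschitz and curvature constants. That proof treats the optimal inner-task algorithm as a minimizer of every episode loss. Our counterexamples persist when all $\mathcal W$-valued adaptation rules are allowed. Indeed, take a single task with law $P$ and one query point. The support set is then independent of the query, so the optimal rule is the constant $w^*$.*

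*The deformed inequality of [9, Theorem 6] is not itself contradicted. For uniformly stable algorithms with bounded nonnegative losses, it holds without any curvature assumption [12, Theorem 1.2].*

## 5 Minimax Transfer Error Bounds for Meta Learning

### 5.1 Rates in Terms of Dimension and Condition Number

**Theorem 2** *For all $n,d\ge1$ and $\kappa\ge1$,*

$$\mathcal E_{\rm cvx}(n,d,\kappa)\asymp\min\Big\{\frac dn+\varepsilon\sqrt{\frac dn},\ \frac1{\sqrt n}\Big\}.$$

*If $d\ge2$, then also*

$$\mathcal E(n,d,\kappa)\asymp\min\Big\{\frac dn+\varepsilon^{1/4}\sqrt{\frac dn},\ \frac1{\sqrt n}+\sqrt\varepsilon\Big\}.$$

**Remark 2** *Suppose $d=o(\sqrt n)$, so that $d/n$ is a fast rate. For convex losses, it is attainable exactly when $\varepsilon=O(\sqrt{d/n})$. For non-convex losses with $d\ge2$, it is attainable exactly when $\varepsilon=O((d/n)^2)$. For any fixed $\kappa>1$, no learner improves on $1/\sqrt n$ in the worst case, even for convex losses of one variable. Hence [9, Theorem 6] cannot be upgraded to a fast rate for the excess transfer error.*

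### 5.2 Dimension-Free Rates with Small Optimal Error

Since $er^*\le er(0)\le9/2$, the next result covers every level of the optimal error.

**Theorem 3** *Let $0\le L\le9/2$ and $\zeta=\varepsilon+1/n$. Then $\mathcal E_L(n,d,\kappa)\lesssim\zeta+\sqrt{L\zeta}$ in every dimension, and the bound is attained by one pass of projected SGD on the convex surrogates. If $d>16n$, then*

$$\mathcal E_L(n,d,\kappa)\asymp\zeta+\sqrt{L\zeta}.$$

**Remark 3** *This is the rate $1/n+\sqrt{L/n}$ of smooth convex learning [19], with $n$ replaced by $\min\{n,1/\varepsilon\}$. At $L=0$, one parameter has zero loss on all episodes, yet every learner has worst-case transfer error $\gtrsim\varepsilon$. So for $\kappa>1$, the per-episode PL condition cannot secure both premises of the $O(\ln n/n)$ rate in [9] uniformly over dimensions.*

### 5.3 The Error Floor of Episode-Level SGD

Algorithm 1 of [9] uses the original losses, through updates $w\leftarrow\mathrm{Proj}_{\mathcal W}(w-\eta\nabla f_i(w))$. Call $w\in\mathcal W$ *stationary* if $\langle\nabla er(w),u-w\rangle\ge0$ for all $u\in\mathcal W$.

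**Theorem 4** *Let $\kappa>1$.*

*(1) In every environment on $\mathcal F_\kappa$, every stationary point has excess transfer error $\lesssim\sqrt\varepsilon\ln(e/\varepsilon)$. One pass of projected SGD from the origin, with step size $1/(4\sqrt n)$ and a uniformly chosen iterate as output, has expected excess transfer error $\lesssim1/\sqrt n+\sqrt\varepsilon\ln(e/\varepsilon)$.*

*(2) For $d=2$, there is an environment with two losses in $\mathcal F_\kappa$ in which the origin is a local minimizer with excess transfer error at least $\sqrt\varepsilon\ln(e/\varepsilon)/2000$. Every iterate of projected SGD started there, and every average of iterates, obeys the same lower bound. This holds for all step sizes, orders of episodes and numbers of steps.*

**Remark 4** *By Theorem 3, the convex surrogates have floor $O(\sqrt\varepsilon)$. SGD loses a logarithm because its gradients can accumulate an error of order $\sqrt\varepsilon$ on each dyadic scale between $\sqrt\varepsilon$ and $1$. Our example is modeled on the classical Zygmund function $x\ln|x|$.*

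## 6 Conclusion and Future Work

For globally smooth PL episode losses and a parameter in a ball, we have determined the statistical value of per-episode curvature up to universal constants. It gives fast minimax rates only when the condition number approaches one at an explicit speed. Without convexity, every $\kappa>1$ leaves a positive error floor in high dimension. Our learner for the dimension-dependent non-convex bound searches exponentially many cells, and the best rate of efficient learners remains open.

# APPENDIX

## A Comparison of the Bounds

Table A.1: Worst-case orders for losses in $\mathcal F_\kappa$. The column $\kappa=1$ recovers known rates [13, 18, 19].

| Quantity | $\kappa=1$ | Convex | Non-convex, $d\ge2$ |
|---|---|---|---|
| Bernstein defect | $0$ | $\varepsilon^2$ | $\sqrt\varepsilon$ |
| Excess error, fixed $d,\kappa$ and large $n$ | $d/n$ | $d/n+\varepsilon\sqrt{d/n}$ | $d/n+\varepsilon^{1/4}\sqrt{d/n}$ |
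| Excess error, $d>16n$ | $1/\sqrt n$ | $1/\sqrt n$ | $1/\sqrt n+\sqrt\varepsilon$ |
| Error when $er^*=0$, $d>16n$ | $1/n$ | $1/n$ | $1/n+\varepsilon$ |

## B Proof of the Geometric Results

### B.1 Proof of Proposition 1

We use only (2) and the Lipschitz property of $\rho$, so we may translate $B$ to have center $0$. For $R>r$, define

$$\bar\rho_R(w)=\Big(\max_{\|v\|=1}\big[\rho(Rv)-R+\langle v,w\rangle\big]-\frac{r^2}{2R}\Big)_+.$$

This function is nonnegative, convex and 1-Lipschitz. For $w\in B$ and a unit vector $v$,

$$\rho(Rv)-\rho(w)\le\|Rv-w\|\le\frac{R^2+\|Rv-w\|^2}{2R}\le R-\langle v,w\rangle+\frac{r^2}{2R}.$$

Thus $\bar\rho_R\le\rho$ on $B$.

For the other inequality, take $w\in B$ with $\rho(w)>0$, and let $0<m<\kappa^{-1/2}$. Let $z$ maximize $\rho(z)-m\|z-w\|$ over $\|z\|\le R$. Then $\rho(z)\ge\rho(w)>0$. If $z$ were interior, a short step along $\nabla\rho(z)$ would increase the objective, by (2). Hence $z=Rv$ for a unit vector $v$, and

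$$\rho(Rv)\ge\rho(w)+m\|Rv-w\|\ge\rho(w)+m\,(R-\langle v,w\rangle).$$

It follows that $\bar\rho_R(w)\ge\rho(w)-(1-m)(R+r)-r^2/(2R)$. Letting $m\uparrow\kappa^{-1/2}$ gives

$$0\le\rho-\bar\rho_R\le\varepsilon(R+r)+\frac{r^2}{2R}\qquad\text{on }B.$$

If $\varepsilon>0$, choose $R=r/\sqrt\varepsilon$. If $\varepsilon=0$, letting $R\to\infty$ shows that $\rho$ is convex on every ball, and we take $\bar\rho=\rho$. □

### B.2 Proof of Proposition 2

Expanding the squares gives

$$f_C(w)+\tfrac12\|w\|^2=\inf_\nu\Big\{\|w-\tfrac12m_\nu\|^2+\tfrac14\mathbb E_\nu\|c\|^2\Big\}.\tag{3}$$

A minimizing sequence has bounded second moments, so it has a weakly convergent subsequence. Along it, the means converge and the second moment is lower semicontinuous. Hence the infimum is attained. In particular, $f_C(w)=0$ exactly when $w\in C$.

*Smoothness.* The objective in (3) is jointly convex in $(w,\nu)$, so $f_C+\frac12\|\cdot\|^2$ is convex. The function $f_C-\frac12\|\cdot\|^2$ is an infimum of affine functions, so it is concave. A function with these two properties is differentiable with 1-Lipschitz gradient [2, Section 3.3]. If $\nu$ is optimal at $w$, its quadratic touches $f_C$ from above at $w$. Therefore $\nabla f_C(w)=w-m_\nu$.

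*Optimality condition.* Put $y=2w-m_\nu$. The derivative of the objective in (3) from $\nu$ toward $\nu'$ is

$$\tfrac14\big(\mathbb E_{\nu'}\|c-y\|^2-\mathbb E_\nu\|c-y\|^2\big).$$

By convexity, $\nu$ is optimal if and only if it is supported on the nearest points of $C$ to $y$. Taking a point mass proves part (3).

*PL inequality.* Let $\nu$ be optimal and $D=d_C(y)$. If $D=0$, then $V_\nu=0$ and the inequality is immediate. Otherwise, let $c,c'$ be nearest points to $y$, with $\|c-c'\|=2r$. Their midpoint is at distance $\sqrt{D^2-r^2}\le D-r^2/(2D)$ from $y$ and within $\omega r$ of $C$. Hence $r\le2\omega D$. For independent $c,c'\sim\nu$, this yields

$$V_\nu=\tfrac12\mathbb E\|c-c'\|^2\le8\omega^2D^2=8\omega^2\big(4\|\nabla f_C(w)\|^2+V_\nu\big).$$

Since $8\omega^2\le1/2$, we get $V_\nu\le64\omega^2\|\nabla f_C(w)\|^2$. Thus

$$2f_C(w)=\|\nabla f_C(w)\|^2+V_\nu/2\le\kappa_0\|\nabla f_C(w)\|^2.$$

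*Comparison with the distance.* Point masses give $f_C\le d_C^2/2$. For the reverse bound, let $\rho=\sqrt{2f_C}$ and $0<m<\kappa_0^{-1/2}$. The coercive function $z\mapsto\rho(z)+m\|z-w\|$ has a minimizer. It lies in $C$, because $\|\nabla\rho\|>m$ outside $C$. Hence $m\,d_C(w)\le\rho(w)$. Let $m\uparrow\kappa_0^{-1/2}$. □

We will use the following criterion. For continuous $g$ and either sign, the set $\{(t,x):\pm t\le g(x)\}$ is $\omega$-midconvex provided that

$$\frac{g(x)+g(x')}2-g\Big(\frac{x+x'}2\Big)\le\omega\,\frac{\|x-x'\|}2\qquad\text{for all }x,x'.\tag{4}$$

To see this, move the midpoint along the $t$-axis. Every $\omega$-Lipschitz $g$ satisfies (4).

### B.3 Proof of Theorem 1, Parts (1) and (2)

Let $w,u\in\mathcal W$ and $z=(w+u)/2$. Proposition 1, applied to the ball with center $z$ and radius $\|w-u\|/2$, gives

$$\rho(z)\le\tfrac12(\rho(w)+\rho(u))+\tfrac32\sqrt\varepsilon\,\|w-u\|.$$

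The map $s\mapsto s^2/2$ is increasing and 4-Lipschitz on $[0,4]$. Also,

$$\tfrac18(\rho(w)+\rho(u))^2=\tfrac12(f(w)+f(u))-\tfrac18(\rho(w)-\rho(u))^2.$$

Using $|f(w)-f(u)|\le4|\rho(w)-\rho(u)|$, we obtain

$$f(z)\le\frac{f(w)+f(u)}2-\frac{(f(w)-f(u))^2}{128}+6\sqrt\varepsilon\,\|w-u\|.\tag{5}$$

Set $u=w^*$, take expectations, and use $er(z)\ge er^*$. This proves part (1).

If $f$ is convex and 1-smooth on $\mathbb R^d$, then

$$D_f:=f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\ge\tfrac12\|\nabla f(w)-\nabla f(w^*)\|^2.$$

By (2), we have $0\le\rho-\|\nabla f\|\le4\varepsilon$ on $\mathcal W$. Therefore $|\rho(w)-\rho(w^*)|\le\sqrt{2D_f}+4\varepsilon$, and

$$(f(w)-f(w^*))^2\le64D_f+512\varepsilon^2.$$

Optimality of $w^*$ gives $\mathbb ED_f\le er(w)-er^*$, which proves part (2). Part (3) is proved in Appendices D.1 and D.2. □

## C Proof of the Upper Bounds

### C.1 Upper Bound in Theorem 3

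Let $\bar f_i$ be the convex surrogate of $f_i$ on $\mathcal W$. Its subgradients $g$ at $w$ satisfy $\|g\|^2\le2\bar f_i(w)$. Run one pass of projected subgradient descent from $w_1=0$ with step size $\eta\le1/2$. Telescoping $\|w_i-w^*\|^2$ gives

$$\sum_{i=1}^n\big(\bar f_i(w_i)-\bar f_i(w^*)\big)\le\frac1{2\eta}+\eta\sum_{i=1}^n\bar f_i(w_i).$$

Let $\bar w$ be the average of $w_1,\dots,w_n$, and let $X=\mathbb E\bar f(\bar w)$ for a fresh loss $f$. Each $w_i$ is independent of $f_i$, and $\bar f\le f$ on $\mathcal W$. By convexity,

$$X\le\frac{er^*+1/(2\eta n)}{1-\eta}\le er^*+2\eta L+\frac1{\eta n}.$$

With $\eta=\min\{1/2,(nL)^{-1/2}\}$, we get $X-er^*\lesssim\sqrt{L/n}+1/n$, and so $X\lesssim L+1/n$. Proposition 1 and Cauchy-Schwarz give

$$\mathbb E\,er(\bar w)\le X+3\sqrt{2\varepsilon X}+\tfrac92\varepsilon.$$

The excess error is therefore $\lesssim\zeta+\sqrt{L\zeta}$. □

Taking $L=9/2$ gives $\mathcal E\lesssim1/\sqrt n+\sqrt\varepsilon$. For convex losses, the same argument with $\bar f=f$ gives excess error $\lesssim\sqrt{L/n}+1/n$, and hence $\mathcal E_{\rm cvx}\lesssim1/\sqrt n$.

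### C.2 Upper Bound in Theorem 2 for Convex Losses

**Lemma C.1** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Delta\ge0$. Consider a class of continuous convex losses $K\to[0,8]$. Suppose that for every finite average $F=\frac1N\sum_if_i$ of these losses, with minimizer $\hat w$ on $K$,*

$$\frac1N\sum_i(f_i(w)-f_i(\hat w))^2\le64\big(F(w)-F(\hat w)+\Delta\big)\qquad\text{for all }w\in K.$$

*Then some learner using $n$ independent, identically distributed losses has expected excess error on $K$ of order at most $d/n+\sqrt{\Delta d/n}$.*

*Proof.* By passing to the affine hull, assume that $K$ has positive volume. For $0<\eta\le1/8$, the learner samples from the density on $K$ proportional to $\exp(-\eta\sum_{i\le n}f_i)$.

Draw $N=n+1$ losses. Let $\pi$ be the corresponding distribution for all $N$ losses, and let $\pi_i$ omit $f_i$. By exchangeability, the expected error of the learner is $\mathbb E\frac1N\sum_i\pi_i(f_i)$.

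For $s\in[0,\eta]$, let $\pi^s\propto e^{sf_i}\pi$, so that $\pi^\eta=\pi_i$. The density of $\pi^s$ relative to $\pi$ is at most $e$. Hence

$$\frac{d}{ds}\pi^s(f_i)=\mathrm{Var}_{\pi^s}(f_i)\le e\,\pi\big((f_i-f_i(\hat w))^2\big).$$

Put $G=\pi(F)-F(\hat w)$. Integrating in $s$ and averaging over $i$ yields

$$\frac1N\sum_i\pi_i(f_i)\le F(\hat w)+G+64e\eta\,(G+\Delta).$$

We recall the proof of the annealing bound $G\le d/(\eta N)$. Translate $\hat w$ to the origin, and set $g=F-F(0)$ and $Z(\beta)=\int_Ke^{-\beta g}$. By convexity,

$$\beta^dZ(\beta)=\int_{\beta K}e^{-\beta g(x/\beta)}\,dx$$

is nondecreasing in $\beta$. Its logarithmic derivative at $\beta=\eta N$ is $d/\beta-G$, which proves the bound.

Finally, $\mathbb EF(\hat w)$ is at most the optimal error on $K$. The excess error is thus $\lesssim d/(\eta n)+\eta\Delta$. Choose $\eta=\frac18\min\{1,\sqrt{d/(n\Delta)}\}$. □

Theorem 1(2), applied to empirical distributions, verifies the hypothesis with $K=\mathcal W$ and $\Delta=8\varepsilon^2$. Together with Appendix C.1, this proves the convex upper bound.

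### C.3 Upper Bound in Theorem 2 for Non-Convex Losses

Put $\Delta=\sqrt\varepsilon$. It remains to prove $\mathcal E\lesssim d/n+\sqrt{\Delta d/n}$. We learn with surrogates on small cells, and then compare the results along a tree of cells.

*One cell.* Let $K\subset\mathcal W$ be compact, convex and contained in a ball of radius $r$. The surrogates on that ball have convex square roots, with values in $[0,4]$ on $K$. They therefore satisfy (5) on $K$ without its last term, and Lemma C.1 applies with zero defect. Moreover, $0\le f-\bar f\le12\Delta r$ on $K$. If $w^*\in K$, then $m$ episodes give a point of $K$ with expected excess transfer error

$$\lesssim d/m+\Delta r.\tag{6}$$

If $\Delta\le16d/n$, use (6) with $K=\mathcal W$. Otherwise $n>16$, and we choose $J$ with $2^J\le\sqrt{n\Delta/d}<2^{J+1}$.

*The learner.* Build a tree of compact convex cells, with root $\mathcal W$ at level $0$. Each cell at level $j<J$ lies in a ball of radius $2^{-j}$. Cover this ball by at most $5^d$ balls of half its radius, and take their nonempty intersections with the cell as its children.

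For $0\le j<J$, reserve disjoint blocks of $n_j=\lfloor n2^{-j/2}/8\rfloor$ episodes. Since $2^J\le\sqrt n$ and $n>16$, we have $n_j\ge n2^{-j/2}/16$. At least $n/2$ episodes remain. Use them to run the one-cell learner in every cell of level $J$. Then proceed upward: each cell at level $j$ selects, among its children's outputs, one with least average loss on block $j$. Return the output of the root.

*One selection.* Consider a cell at level $j$ containing $w^*$, and condition on its candidates $w_k$. They are independent of block $j$. Let $X_k=f(w_k)-f(w^*)$ have mean $e_k$ and block average $\hat X_k$. We have $|X_k|\le8$, and Theorem 1(1) gives

$$\mathbb EX_k^2\le64(e_k+24\Delta2^{-j}).$$

For $0<\theta\le1/2$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ implies

$$\mathbb E\exp\Big\{\frac{\theta n_j}{64}\big[(1-\theta)e_k-24\theta\Delta2^{-j}-\hat X_k\big]\Big\}\le1.$$

Sum over the at most $5^d$ candidates and apply Jensen's inequality. The selected index $\hat k$ minimizes $\hat X_k$, so for every fixed $k$,

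$$(1-\theta)\,\mathbb Ee_{\hat k}\le e_k+24\theta\Delta2^{-j}+\frac{64d\ln5}{\theta n_j}.\tag{7}$$

*Summing over levels.* Fix a path from the root to a leaf whose cells all contain $w^*$. Apply (7) along it with $\theta_j=\frac12\,2^{-J+3j/4}$. Since $\sum_j\theta_j\le1$, we have $\prod_j(1-\theta_j)^{-1}\le e^2$. Using (6) at the leaf, the expected excess error is

$$\lesssim\frac dn+\Delta2^{-J}+\sum_{j<J}2^{-j/4}\Big(\Delta2^{-J}+\frac dn2^J\Big)\lesssim\frac dn+\sqrt{\frac{\Delta d}n}.\qquad\square$$

### C.4 Proof of Theorem 4, Part (1)

Fix $w,u\in\mathcal W$, and let $q(s)=[f(w+s(u-w))-f(w)]/s$. For $0<s\le1/2$, inequality (5) gives $q(s)\le q(2s)+24\sqrt\varepsilon$. Smoothness gives $\langle\nabla f(w),u-w\rangle\le q(s)+2s$. Take $s=2^{-J}$ with $J=\lceil\log_2(1/\sqrt\varepsilon)\rceil$ and iterate. We obtain

$$f(w)-f(u)\le\langle\nabla f(w),w-u\rangle+(24J+2)\sqrt\varepsilon.\tag{8}$$

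Taking expectations with $u=w^*$ proves the claim about stationary points. For one pass of SGD with $\eta=1/(4\sqrt n)$, telescoping gives

$$\frac1n\sum_{i=1}^n\langle\nabla f_i(w_i),w_i-w^*\rangle\le\frac1{2\eta n}+8\eta=\frac4{\sqrt n}.$$

Combine this with (8) and the independence of $w_i$ and $f_i$. □

## D Proof of the Lower Bounds

### D.1 Convex Losses

For $0\le s\le\varepsilon/2$, define $\phi$ by $\phi(-\infty)=0$ and

$$\phi'(t)=\big(2+\mathrm{sign}(t)(|t|-s)_+\big)_+.$$

This function is convex and 1-smooth, with $\phi(0)=2+2s\le3$. The difference $2\phi-\phi'^2$ vanishes for $t\le-s$. For $t\ge-s$, it is at most $8s$, while $\phi'\ge2$. Thus $2\phi\le(1+2s)\phi'^2\le\kappa\phi'^2$, and the losses $w\mapsto\phi(\pm w_j)$ belong to $\mathcal F_\kappa$. On $[-1,1]$,

$$\phi(t)=\phi(0)+2t+\tfrac12(|t|-s)_+^2.$$

Fix $p\in[1/n,1]$, and put

$$k=\min\{d,\lfloor\sqrt{np}\rfloor\},\qquad\gamma=\tfrac14\sqrt{k/(np)},\qquad s=\tfrac12\min\{\varepsilon,k^{-1/2}\}.$$

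For $v\in\{\pm1\}^k$, define an environment as follows. With probability $1-p$, the loss is zero. Otherwise, draw $j$ uniformly from $[k]$ and a sign $y$ with mean $-\gamma v_j$, and use the loss $\phi(yw_j)$. Then

$$er(w)=p\phi(0)+\frac pk\sum_{j\le k}\Big[-2\gamma v_jw_j+\tfrac12(|w_j|-s)_+^2\Big].$$

The $j$-th bracket has minimum $-2\gamma(s+\gamma)$, at $w_j=v_j(s+2\gamma)$. These values are jointly feasible because $s+2\gamma\le k^{-1/2}$. The bracket is nonnegative if $v_jw_j\le0$.

Two environments that differ only in $v_j$ have sample laws at KL divergence

$$\frac{np}k\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3np\gamma^2}k=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $v$, any learner therefore has $v_jw_j\le0$ with probability at least $1/4$. So for some $v$, its expected excess error is at least

$$\frac p2\,\gamma(\gamma+s)=\frac k{32n}+\frac{p\gamma s}2.\tag{9}$$

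**Convex lower bound in Theorem 2.** Take $p=1$. If $d\le\sqrt n$, then (9) is $\gtrsim d/n+\min\{\varepsilon\sqrt{d/n},1/\sqrt n\}$. Otherwise $k\ge\sqrt n/2$, and (9) is $\gtrsim1/\sqrt n$. □

**Convex case of Theorem 1(3).** Use the same environment with $d=k=p=v_1=1$, $s=\varepsilon/2$, and any $0<\gamma\le1/4$. The unique minimizer is $w^*=s+2\gamma$. At $w=0$, the excess error $2\gamma(s+\gamma)$ tends to zero with $\gamma$, whereas

$$Q(0)=\mathbb E(2yw^*+2\gamma^2)^2\ge4s^2=\varepsilon^2.\qquad\square$$

### D.2 Non-Convex Losses

Assume $\varepsilon>0$ and $d\ge2$. Write $w=(t,x)\in\mathbb R\times\mathbb R^{d-1}$, and set

$$a=\sqrt\varepsilon/1000,\qquad\lambda=(1+a^2)^{-1/2}.$$

Common episodes will create exponentially many wells of depth $\asymp a$. Rare episodes, of probability $a$, will determine which well is best.

**Separated caps.** Let $U$ be a maximal subset of $\{\pm1\}^{d-1}/\sqrt{d-1}$ with pairwise inner products at most $1/2$. Hoeffding's inequality gives $N=|U|\ge e^{(d-1)/8}$, and in particular $N\ge2$. Define

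$$K_u=\{(t,x)\in\mathcal W:\langle u,x\rangle\ge0.9\}.$$

For $u'\ne u$ we have $\|u+u'\|\le\sqrt3$, so

$$\langle u',x\rangle\le\sqrt3-0.9<0.84\qquad\text{on }K_u.\tag{10}$$

In particular, the caps are disjoint.

**Lemma D.1** *Let $P_0$ and $(P_u)_{u\in U}$ be environments with $(1+\chi^2(P_u\|P_0))^n\le\sqrt N$ for all $u$. For every learner, there is $u$ such that its output under $P_u$ lies outside $K_u$ with probability at least $1-2^{-1/4}$.*

*Proof.* Let $E_u$ be the event that the output lies in $K_u$. These events are disjoint, so two applications of Cauchy-Schwarz give

$$\frac1N\sum_uP_u^n(E_u)\le\frac{N^{1/4}}N\sum_u\sqrt{P_0^n(E_u)}\le N^{-1/4}\le2^{-1/4}.\qquad\square$$

**Losses that create wells.** For nonempty $A\subset U$ and $0\le b\le2$, let $h_A(x)=\max_{u\in A}\langle u,x\rangle$ and

$$C^\pm_{A,b}=\{(t,x):\pm t+b+a(1-h_A(x))\le0\}.$$

This set is $a$-midconvex by (4). It is a union of half-spaces, one for each $u\in A$, so the distance to it is

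$$D^\pm_{A,b}(t,x)=\lambda\big(\pm t+b+a(1-h_A(x))\big)_+.$$

Proposition 2 gives losses $f^\pm_{A,b}\in\mathcal F_\kappa$ satisfying

$$\frac{(D^\pm_{A,b})^2}{2(1+32a^2)}\le f^\pm_{A,b}\le\frac{(D^\pm_{A,b})^2}2.\tag{11}$$

For $A=U$ and $b=2$, the upper bound is an equality on every cap. To check this, take $w\in K_u$, and let $c$ be its projection onto the half-space indexed by $u$. We have $\|w-c\|\le4$, so the $x$-components of $w$ and $2w-c$ differ by at most $4a\le0.004$. By (10), the same half-space is the nearest one to both points. Hence $c$ is a nearest point to $2w-c$, and Proposition 2(3) applies.

**Losses that distinguish wells.** For $A\subset U$, let $g_A$ be half the squared distance to the convex set

$$\{(t,x):\langle u,x\rangle\le0.9\text{ for all }u\in A\}.$$

Then $g_A\in\mathcal F_1$. If $w\in K_u$ with $u\in A$, its projection onto $\{\langle u,x\rangle=0.9\}$ stays in $K_u$ and hence satisfies all the constraints. Therefore, on $\mathcal W$,

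$$g_A(w)=\tfrac12\sum_{u\in A}(\langle u,x\rangle-0.9)_+^2.$$

**The environments.** Fix $u^*\in U$ and $0<\gamma\le1/2$. Under $P_{u^*}$, each of $f^+_{U,2}$ and $f^-_{U,2}$ has probability $(1-a)/2$. With probability $a$, the loss is $g_A$, where $A$ contains each $u$ independently with probability $q_u$. We set $q_{u^*}=1/2-\gamma$, and $q_u=1/2$ otherwise.

On $K_u$, with $h=\langle u,x\rangle\in[0.9,1]$,

$$er(w)=\frac{(1-a)\lambda^2}2\Big[t^2+\big(2+a(1-h)\big)^2\Big]+\frac{aq_u}2(h-0.9)^2.$$

The derivative in $h$ is at most $-2a(1-a)\lambda^2+a/20<0$. So the unique minimizer on $K_u$ is $(0,u)$, with value $2(1-a)\lambda^2+aq_u/200$. Outside all caps, $h_U<0.9$, and (11) gives

$$er(w)\ge\frac{(1-a)\lambda^2(2+a/10)^2}{2(1+32a^2)}\ge(1-a)\lambda^2\Big(2+\frac a{10}\Big)\ge2(1-a)\lambda^2+\frac a{400}.$$

Thus $(0,u^*)$ is the unique minimizer on $\mathcal W$, and every point outside $K_{u^*}$ has excess error at least $a\gamma/200$.

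**Non-convex lower bound in Theorem 2.** Let $P_0$ be the environment with $\gamma=0$. Then $\chi^2(P_u\|P_0)=4a\gamma^2$. Choose $\gamma^2=\min\{1/4,\ln N/(8na)\}$. Lemma D.1 gives, with $\Delta=\sqrt\varepsilon$,

$$\mathcal E\gtrsim a\gamma\gtrsim\min\{\Delta,\sqrt{\Delta d/n}\}.$$

This bound is trivial for $\varepsilon=0$. Appendix D.1 also gives $\mathcal E\gtrsim\min\{d/n,1/\sqrt n\}$. There are three cases.

- If $d/n\le\Delta$, the first bound has order $d/n+\sqrt{\Delta d/n}$.
- If $\Delta<d/n\le1/\sqrt n$, the second bound has this order.
- Otherwise, the larger of the two bounds has order $\Delta+1/\sqrt n$.

This completes the proof of Theorem 2. □

**Non-convex case of Theorem 1(3).** Take $d=2$, so that $U=\{\pm1\}$, and let $w=(0,-u^*)$. Its excess error $a\gamma/200$ tends to zero with $\gamma$. With probability $a/2$, the loss is $g_A$ for a set $A$ containing exactly one of $\pm u^*$. In that case the losses at $w$ and $w^*$ differ by $1/200$. Hence $Q(w)\ge a/(2\cdot200^2)\gtrsim\sqrt\varepsilon$. □

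### D.3 Lower Bound in Theorem 3

Let $d>16n$. We prove the lower bounds $1/n$, $\sqrt{L/n}$ and $\varepsilon+\sqrt{L\varepsilon}$ separately.

For the first, choose a uniform sign $v$. Let the loss be $\frac12(w_1-v)^2$ with probability $1/(2n)$, and zero otherwise. Then $er^*=0$. With probability at least $1/2$, all observed losses are zero and reveal nothing about $v$. The expected error is therefore at least $1/(8n)$.

The second bound follows from the first if $L<5/n$. Otherwise, use (9) with $p=L/5$. Here $er^*\le3p\le L$ and $k=\lfloor\sqrt{np}\rfloor$, so the excess error is $\gtrsim\sqrt{L/n}$.

For the third, assume $\varepsilon>0$ and use the notation of Appendix D.2 with $b=\min\{2,\sqrt{2L}\}$. Under $P_{u^*}$, the loss is $f^\pm_{A,b}$ with a uniform sign. The set $A$ always contains $u^*$, and contains each other element independently with probability $1/2$. By (11),

$$er^*\le er(0,u^*)\le\lambda^2b^2/2\le L.$$

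Take $w\in\mathcal W\setminus K_{u^*}$. It lies in at most one cap, so $h_A(x)\le0.9$ with probability at least $1/2$. Also $h_A(x)\le1$ always. By convexity in $t$, the average of $(D^\pm_{A,b})^2$ over the sign is at least its value at $t=0$. Hence (11) gives

$$er(w)-er^*\ge\frac{\lambda^2}{2(1+32a^2)}\Big[\frac{ab}{10}+\frac{a^2}{200}-32a^2b^2\Big]\gtrsim ab+a^2,$$

where we used $32ab\le0.064$.

Let $P_0$ use a uniform subset $A\subset U$, with the zero loss if $A$ is empty. Then $(1+\chi^2(P_u\|P_0))^n\le2^n\le\sqrt N$, because $N\ge e^{2n}$. Lemma D.1 gives $\mathcal E_L\gtrsim ab+a^2\asymp\sqrt{L\varepsilon}+\varepsilon$. □

### D.4 Proof of Theorem 4, Part (2)

Let $a=\sqrt\varepsilon/1000$ and $x_0=6a$. Define the odd function $\psi$ by

$$\psi(0)=0,\qquad\psi'(x)=\ln\max\{1,|x|/x_0\}.$$

*The losses.* We first verify (4). For $m\in\mathbb R$ and $r>0$,

$$\frac{\psi(m+r)+\psi(m-r)}2-\psi(m)=\frac12\int_0^r\big[\psi'(m+s)-\psi'(m-s)\big]\,ds.$$

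The integrand vanishes if $m=0$. Otherwise, its absolute value is at most $\ell(s/|m|)$, where $\ell(v)=\ln\frac{1+v}{|1-v|}$. We have $\ell\le\ln3$ outside $(1/2,2)$, and $\int_0^2\ell=3\ln3$. So the average of $\ell$ over any interval $[0,R]$ is at most $6\ln3<8$, and the displayed quantity is at most $4r$. Consequently, the sets

$$C^\pm=\{(t,x):\pm t+2\le a\psi(x)\}$$

are $4a$-midconvex. Proposition 2 gives $f^\pm=f_{C^\pm}\in\mathcal F_\kappa$. Give each loss probability $1/2$.

*An invariant strip.* Let $T=\{(t,x)\in\mathcal W:|x|\le x_0\}$ and take $w=(t,x)\in T$. Put $H=\pm t+2\in[1,3]$ and $c=(\mp2,x)\in C^\pm$. Consider the open disk with center $2w-c$ and radius $2H$, whose boundary passes through $c$. Every point $(t',x')$ in it satisfies

$$\pm t'+2>\frac{(x'-x)^2}{4H}\ge\frac{(x'-x_0)_+^2}{12}\ge a\psi(x').$$

The last step uses $\psi(x')\le(x'-x_0)_+^2/(2x_0)$, which follows from $\ln z\le z-1$. The disk therefore misses $C^\pm$, and Proposition 2(3) gives

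$$f^\pm(t,x)=\tfrac12(t\pm2)^2,\qquad\nabla f^\pm(t,x)=(t\pm2,0)\qquad\text{on }T.$$

A gradient step from $T$ leaves $x$ unchanged, and projection onto $\mathcal W$ cannot increase $|x|$. So all iterates and their averages remain in $T$. There $er=2+t^2/2$, which also shows that the origin is a local minimizer.

*A better point.* We have $\psi(1)=\ln(1/x_0)-1+x_0\ge\frac12\ln(e/\varepsilon)$ and $a\psi(1)\le1$. Proposition 2(2) gives

$$er^*\le er(0,1)\le\tfrac12\big(2-a\psi(1)\big)^2\le2-a\psi(1)\le2-\frac{\sqrt\varepsilon}{2000}\ln\frac e\varepsilon.$$

Since $er\ge2$ on $T$, the claimed lower bound follows. □
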